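# A Short Proof of the Local Solutions of Empirical MAP and Empirical Partially Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully-observed matrix factorization, the free energies of empirical partially Bayesian (PB) learning and empirical MAP estimation are unbounded below. Nakajima and Sugiyama (2014) showed that each nevertheless has a non-trivial local minimum exactly when the observed singular value exceeds a threshold, and gave the thresholds and the estimators in closed form. In this paper, we derive both theorems from one identity. After a change of variables, the free energy is a sum of four functions of one variable each. Three are strictly convex, and the sign of the derivative of the fourth is that of a quadratic. The proof needs neither the known solutions for fixed hyperparameters nor a second-derivative test.

## 1 INTRODUCTION

Variational Bayesian (VB) matrix factorization selects the rank automatically when the prior variances are learned from data (Bishop, 1999; Nakajima et al., 2012). PB learning and MAP estimation are cheaper variants, which point-estimate one factor and both factors, respectively. With learned prior variances, however, their global solutions are zero for every observation (Nakajima and Sugiyama, 2011; Nakajima et al., 2011). Nakajima and Sugiyama (2014) explained why they can still be useful by determining their *local* solutions.

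Their argument starts from the analytic solution for fixed prior variances, which is a separate theorem for PB (Nakajima et al., 2011) and for MAP (Srebro et al., 2005; Nakajima and Sugiyama, 2011). This solution is substituted into the free energy, and the result is differentiated in the hyperparameter. For PB, the stationary points are then classified by the second derivative. This is the only route to the theorems that we know of. The subject is also treated in the monograph of Nakajima et al. (2019), whose text we have not compared.

In this paper, we change variables before minimizing anything. One computation then covers both versions of PB as well as MAP, and gives existence, uniqueness, the threshold and the estimator together.

Several ingredients are familiar. Completing the square in one factor is the Gaussian marginalization of probabilistic PCA (Tipping and Bishop, 1999). Taking the shrinkage factor as the parameter is classical in empirical Bayes (Efron and Morris, 1973). Optimizing a prior variance is known to leave a logarithmic penalty (e.g., Tan and Févotte, 2013), and the MAP formula is the zero-offset case of the log-thresholding rule of Malioutov and Aravkin (2013), who also select a local minimum. Our contribution is the separation identity (8) and the proof based on it.

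## 2 BACKGROUND

This section recalls the objective functions of Nakajima and Sugiyama (2014) and puts them in a common form.

### 2.1 Model and Free Energy

The observation is $V=BA^\top+\mathcal E\in\mathbb R^{L\times M}$. The entries of $\mathcal E$, of the $h$-th column of $A$, and of the $h$-th column of $B$ are independent centered Gaussians with variances $\sigma^2$, $c_{a_h}^2$ and $c_{b_h}^2$, respectively. The noise level $\sigma>0$ is given. Let

$$\underline K=\min(L,M),\qquad \overline K=\max(L,M).$$

The theorems concern the free energy $F_h$ of a single singular component (Nakajima and Sugiyama, 2014, Eq. (17)). Let $\gamma\ge0$ be its singular value. Let $a,b\in\mathbb R$ be the coefficients of the posterior means along its singular vectors, and let $\sigma_a^2,\sigma_b^2$ be the posterior variances. Omitting the index $h$ on the right,

$$
\begin{aligned}
2F_h={}&M\log\frac{c_a^2}{\sigma_a^2}+L\log\frac{c_b^2}{\sigma_b^2}+\frac{a^2+M\sigma_a^2}{c_a^2}+\frac{b^2+L\sigma_b^2}{c_b^2}-(L+M)\\
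&+\frac{(a^2+M\sigma_a^2)(b^2+L\sigma_b^2)-2\gamma ab}{\sigma^2}.
\end{aligned}\tag{1}
$$

The estimated singular value is $ab$. As in that paper, the ratio $c_a/c_b$ is fixed to 1, so the hyperparameter to be learned is $c=c_ac_b=c_a^2=c_b^2$.

### 2.2 Empirical PB and Empirical MAP

A factor is point-estimated by setting its posterior variance to a vanishingly small constant $\varepsilon$ and discarding the $O(\varepsilon)$ terms of Eq. (1). PB-A does this for $B$, PB-B for $A$, and MAP for both. In each case, $2F_h=f+n\log(1/\varepsilon)-(L+M)$, where

$$
f(a,b,s,c)=m\log\frac cs+n\log c+\frac{a^2+ms+b^2}{c}+\frac{(a^2+ms)b^2-2\gamma ab}{\sigma^2}\tag{2}
$$

for $a,b\in\mathbb R$ and $s,c>0$, with the following parameters.

| Method | $m$ | $n$ | $s$ |
|---|---|---|---|
| PB-A | $M$ | $L$ | $\sigma_a^2$ |
| PB-B ($a$ and $b$ exchanged) | $L$ | $M$ | $\sigma_b^2$ |
| MAP | $0$ | $L+M$ | absent |

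The first and last rows are Eqs. (18) and (27) of Nakajima and Sugiyama (2014). When $m=0$, the variable $s$ and the coordinate $v$ below are omitted throughout.

PB learning uses whichever of PB-A and PB-B has the lower free energy. The constant $n\log(1/\varepsilon)$ does not affect either minimization, but as $\varepsilon\to0$ it decides this comparison in favor of the smaller $n$. If $L=M$, the two problems coincide. PB is therefore the case $(m,n)=(\overline K,\underline K)$.

### 2.3 Trivial and Non-trivial Solutions

Since $f(0,0,c,c)=m+n\log c\to-\infty$ as $c\to0$, the global solution is the trivial one at the boundary. A *non-trivial* local minimum is one attained at some $c>0$.

This may mean a local minimum of $f$ in all its variables, or a local minimum of the profile

$$\overline f(c)=\min_{a,b,s}f(a,b,s,c),\tag{3}$$

which is the function that Nakajima and Sugiyama differentiate. We prove the theorems in both senses.

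## 3 THEORETICAL ANALYSIS

In this section, we state the two theorems, prove them together, and compare the resulting thresholds.

### 3.1 Analytic Forms of the Local Solutions

**Theorem 1** (Nakajima and Sugiyama, 2014). *A non-trivial local minimum of the PB free energy exists if and only if*

$$\gamma>\underline\gamma^{\text{local-EPB}}=\sigma\sqrt{L+M+\sqrt{2LM+\underline K^2}}.$$

*It is then unique up to the sign of $(a,b)$, and satisfies*

$$ab=\frac\gamma2\left(1+\frac{-\overline K\sigma^2+\sqrt{\gamma^4-2(L+M)\sigma^2\gamma^2+\overline K^2\sigma^4}}{\gamma^2}\right).$$

**Theorem 2** (Nakajima and Sugiyama, 2014). *A non-trivial local minimum of the MAP free energy exists if and only if*

$$\gamma>\underline\gamma^{\text{local-EMAP}}=\sigma\sqrt{2(L+M)}.$$

*It is then unique up to the sign of $(a,b)$, and satisfies*

$$ab=\frac12\left(\gamma+\sqrt{\gamma^2-2(L+M)\sigma^2}\right).$$

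**(Proof)** We show, for any $m\ge0$ and $n>0$, that a local minimum exists if and only if

$$\gamma>\sigma\left(\sqrt{n/2}+\sqrt{m+n/2}\right)=\sigma\sqrt{m+n+\sqrt{2mn+n^2}},\tag{4}$$

and that it is then unique up to sign, with

$$ab=\frac{\gamma^2-m\sigma^2+\sqrt{(\gamma^2-m\sigma^2)^2-2n\sigma^2\gamma^2}}{2\gamma}.\tag{5}$$

Theorems 1 and 2 are the cases $(m,n)=(\overline K,\underline K)$ and $(0,L+M)$.

Dividing $a,b$ by $\sqrt\sigma$ and $s,c,\gamma$ by $\sigma$ reduces Eq. (2) to the case $\sigma=1$, up to an additive constant. So let $\sigma=1$. By the symmetry $(a,b)\mapsto(-a,-b)$, it suffices to consider $b\ge0$. No local minimum of $f$ has $b=0$, because $f(\sqrt r\,a,0,rs,rc)=f(a,0,s,c)+n\log r$ for all $r>0$.

*Step 1: Separating the variables.* For $b>0$, put $\lambda=b^2+1/c$ and

$$t=\frac{b^2}{\lambda},\qquad u=\sqrt\lambda\left(a-\frac{\gamma b}{\lambda}\right),\qquad v=\lambda s,\qquad w=\frac{b^2}{c}.\tag{6}$$

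Then $c\lambda=1/(1-t)$ and $cb^2=t/(1-t)$. The map (6) is a homeomorphism onto $(0,1)\times\mathbb R\times(0,\infty)^2$: from $t$ and $w$ we recover $cb^2$ and $b^2/c$, hence $b$ and $c$, and then $u$ and $v$ give $a$ and $s$. Define

$$g(t)=\frac n2\log\frac{t}{1-t}-m\log(1-t)-\gamma^2t.$$

By the definitions,

$$
\begin{aligned}
g(t)&=\tfrac n2\log(cb^2)+m\log(c\lambda)-\gamma^2t,\\
u^2&=\lambda a^2-2\gamma ab+\gamma^2t,\\
m(v-\log v)&=\lambda ms-m\log(\lambda s),\\
w-\tfrac n2\log w&=b^2/c-\tfrac n2\log(b^2/c).
\end{aligned}\tag{7}
$$

The right-hand sides add up to Eq. (2), so

$$\boxed{\,f=g(t)+u^2+m(v-\log v)+\left(w-\tfrac n2\log w\right).}\tag{8}$$

A sum of functions of separate variables is at a local minimum exactly when every summand is. The last three summands are strictly convex, with minima at $u=0$, $v=1$ and $w=n/2$. Hence the local minima of $f$ with $b>0$ correspond one-to-one to those of $g$ on $(0,1)$. At each of them, $u=0$ gives $ab=\gamma t$.

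*Step 2: The quadratic.* We have

$$t(1-t)\,g'(t)=\frac n2+mt-\gamma^2t(1-t)=:Q(t).$$

Clearly $Q(t)>0$ for $t\ge1$, so all positive roots of $Q$ lie in $(0,1)$. The local minima of $g$ are the points where $Q$ passes from negative to positive. Thus $g$ has one exactly when

$$Q(t)=\gamma^2t^2-(\gamma^2-m)t+n/2$$

has two distinct positive roots, and the larger root is then the only one. This happens if and only if $\gamma^2-m>\sqrt{2n}\,\gamma$, which for $\gamma\ge0$ is Eq. (4). Multiplying the larger root by $\gamma$ gives Eq. (5). This proves the claim for $f$.

*Step 3: The profile has the same local minima.* Fix $c$, and use $u$, $v$ and $z=c\lambda=1+cb^2\ge1$ as coordinates on $\{b\ge0\}$. The two middle lines of Eq. (7) remain valid at $b=0$. Subtracting them from Eq. (2) gives

$$f=u^2+m(v-\log v)+\left[m\log z+\frac{\gamma^2}{z}+\frac{z-1}{c^2}\right]-\gamma^2+n\log c.$$

The derivative of the bracket has the sign of $z^2/c^2+mz-\gamma^2$. This expression is strictly increasing for $z\ge0$, and its nonnegative root $z_0(c)$ is continuous in $c$. Hence, for fixed $c$, the function $f$ has exactly one local minimizer $\theta(c)=(a,b,s)$ with $b\ge0$, given by $u=0$, $v=1$ and $z=\max\{1,z_0(c)\}$. This minimizer is global and depends continuously on $c$.

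Every local minimum of $f$ with $b\ge0$ therefore has the form $(\theta(c),c)$, and by continuity $c$ locally minimizes $\overline f(c')=f(\theta(c'),c')$. Conversely, if $c$ locally minimizes $\overline f$, then

$$f(\theta',c')\ge\overline f(c')\ge\overline f(c)=f(\theta(c),c)$$

for all $\theta'$ and all $c'$ near $c$. The two notions of local minimum thus agree. □

### 3.2 Comparison of the Thresholds

Eq. (4) also explains an ordering observed by Nakajima and Sugiyama (2014). The function

$$T(p)=\sigma\left(\sqrt p+\sqrt{L+M-p}\right)$$

is strictly increasing on $[0,(L+M)/2]$, and the threshold (4) equals $T(n/2)$. The upper edge of the noise singular values in the large-matrix limit (Marčenko and Pastur, 1967) is $\sigma(\sqrt L+\sqrt M)=T(\underline K)$. Since $\underline K/2<\underline K\le(L+M)/2$, we obtain

$$\underline\gamma^{\text{local-EPB}}<\sigma\left(\sqrt L+\sqrt M\right)\le\underline\gamma^{\text{local-EMAP}},$$

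with equality on the right exactly when $L=M$.

## 4 CONCLUSION

The component free energies of empirical PB and empirical MAP belong to one two-parameter family, which separates completely in the coordinates (6). The only non-convex summand that can occur is a function of the shrinkage factor $t$. The thresholds of Nakajima and Sugiyama (2014) mark where one quadratic acquires two positive roots, and their estimators are $\gamma$ times its larger root.
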